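\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{Oracle Lower Bounds for Most Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planiden and Wang showed that most convex functions on $\R^n$, in the sense of Baire category, have a unique minimizer, to which the proximal point algorithm converges. We show that for $n\ge2$ no rate can be added to this theorem, even by changing the algorithm. Fix a positive sequence $a_k\to0$ and a measurable, possibly randomized, method that evaluates proximal mappings and Moreau envelopes exactly. Then, for most convex functions, the distance to the minimizer after $k$ evaluations is almost surely not $O(a_k)$. For the best of the first $k$ outputs, the optimal generic rate is $k^{-1/(n-1)}$.

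For deterministic Borel methods with prox-parameter one, on any separable Hilbert space, we prove that discarding a meagre set of functions does not change the minimax value of any uniformly continuous error criterion. In infinite dimensions, the optimal generic rate of these methods for the values of the envelope is $k^{-2}$. An example shows that the minimax statement fails for randomized methods.
\end{abstract}

\section{Introduction}\label{sec:intro}

The starting point of this paper is the theorem of Planiden and Wang \cite{PW} that a generic proximal mapping on $\R^n$ is super-regular: it has a unique fixed point, and its iterates converge to that point uniformly on bounded sets. We ask whether this can be made quantitative. Is there an algorithm that finds the minimizers of most convex functions at some prescribed rate, however slow?

For $n\ge2$ the answer is no for every measurable method based on proximal evaluations. This remains so if the method is randomized and chooses its prox-parameters freely (Theorem \ref{thm:norate}). We also determine what can be achieved. The best of the first $k$ outputs can be within $O(k^{-1/(n-1)})$ of the minimizer, and on the real line bisection gives $O(2^{-k})$. Neither rate can be improved on a nonmeagre set, the second among deterministic methods.

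For deterministic Borel methods with prox-parameter one, we prove a general principle in separable Hilbert space. Any guarantee for a uniformly continuous error that holds on a generic set can be had on all functions, with the same number of queries and an arbitrarily small loss (Theorem \ref{thm:minimax}). The same construction shows that, for such methods, the worst-case rate for envelope values cannot be beaten on a nonmeagre set (Theorem \ref{thm:values}).

Generic well-posedness of convex problems goes back to Beer and Lucchetti \cite{BL}; see also \cite{PW2}. For nonexpansive mappings, the exceptional sets are known to be small in the sense of porosity \cite{DM,RZ,BRT}. These results give no rate. Worst-case lower bounds, and the resisting oracle idea that we use, are due to Nemirovski and Yudin \cite{NY}. It is also known that finitely many evaluations cannot locate a fixed point of a nonexpansive mapping of several variables in the worst case; see \cite{Sik}.

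The closest earlier work concerns asymptotic lower bounds. Trojan's theorem \cite[Chapter 10]{TWW} says that, for a linear problem, the inputs on which an algorithm beats the worst-case rate by a prescribed vanishing factor form a set with empty interior. For nonlinear problems see \cite{Kac}, and for bisection see \cite{ST}. Recently Hinder and Jiang \cite{HJ} showed that the rate $o(k^{-2})$ for smooth convex minimization in Hilbert space is tight. They construct one function that is hard for zero-respecting methods and one distribution that is hard for randomized methods. Corollary \ref{cor:hilbert} complements this: for each deterministic Borel method, most functions are hard.

To our knowledge, lower bounds for general methods on generic sets of convex functions are new. They do not follow from the density of hard instances. A method that receives exact answers may be discontinuous, and it can read information from the digits of the answers given by a generic function. Example \ref{ex:random} shows that this really happens: one random query can do strictly better on a generic set than is possible in the worst case.

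The paper is arranged as follows. Section \ref{sec:prelim} fixes the model and lists the results that we quote. Section \ref{sec:tools} gives two ways of answering queries while staying inside a generic set. Section \ref{sec:main} contains the lower bounds and shows in what senses they are sharp. Section \ref{sec:conc} lists questions that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $H\ne\{0\}$ is a separable real Hilbert space, and $B_s(x)$ is a closed ball in $H$. We write $\Gamma_0(H)$ for the set of proper, convex, lower semicontinuous functions. For $f\in\Gamma_0(H)$ and $\lambda>0$, the Moreau envelope is
$$e_\lambda f(x):=\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},$$
and $P_\lambda f(x)$ is the point at which the minimum is attained. If $f$ has a unique minimizer, we call it $x_f$. We put $f\vee c:=\max\{f,c\}$.

As in \cite{PW}, the set $\mathcal P:=\{P_1f:f\in\Gamma_0(H)\}$ carries the metric
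$$\rho(T_1,T_2):=\sum_{i=1}^\infty\frac1{2^i}\,
\frac{\sup_{\|x\|\le i}\|T_1x-T_2x\|}{1+\sup_{\|x\|\le i}\|T_1x-T_2x\|}.$$
Our methods may also see function values, so we keep track of additive constants and give $\Gamma_0(H)$ the metric
$$d(f,g):=\rho(P_1f,P_1g)+|e_1f(0)-e_1g(0)|.$$
Then $\Gamma_0(H)$ is homeomorphic to $\mathcal P\times\R$. In particular, a property of $P_1f$ is generic in $\Gamma_0(H)$ if and only if it is generic in $(\mathcal P,\rho)$ \cite[Chapter 15]{Ox}.

We denote by $\E$ the set of differentiable convex functions on $H$ with nonexpansive gradient. When $H=\R^n$, we denote by $X$ the set of finite convex functions with bounded sublevel sets.

\subsection{Definitions}

\begin{df}
A set is \emph{meagre} if it is a countable union of nowhere dense sets, and \emph{generic} if its complement is meagre. A set $E$ is \emph{porous} if there are $\beta\in(0,1)$ and $r_0>0$ such that every open ball of radius $r\le r_0$ contains an open ball of radius $\beta r$ disjoint from $E$. A countable union of porous sets is \emph{$\sigma$-porous}.
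\end{df}

\begin{df}\label{df:method}
A \emph{query} is a pair $(x,\lambda)\in H\times(0,\infty)$. The \emph{answer} of $f$ to this query is
$$(P_\lambda f(x),e_\lambda f(x))\in Y:=H\times\R.$$
A \emph{deterministic method} chooses its $k$th query as a Borel function of the first $k-1$ answers, and its $k$th \emph{output} $x_k=x_k(f)\in H$ as a Borel function of the first $k$ answers. In a \emph{randomized method} these functions also depend, in a jointly measurable way, on a seed drawn from a probability space $(\Omega,\Prob)$. A method is \emph{unit-step} if it always takes $\lambda=1$.
\end{df}

There is no restriction on memory or on computation between queries, and the outputs need not be query points.

\subsection{Facts}

\begin{fact}[{\cite{Mor}, \cite[Chapters 12 and 18]{BC}}]\label{fact:moreau}
The map $f\mapsto e_1f$ is a bijection from $\Gamma_0(H)$ onto $\E$, and $\nabla e_1f=\Id-P_1f$. The functions $f$ and $e_1f$ have the same infimum and the same minimizers. A continuous convex function $h$ belongs to $\E$ if and only if $\frac12\|\cdot\|^2-h$ is convex.
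\end{fact}

We use this bijection to carry $d$ to $\E$. Convergence in $\E$ is uniform convergence of functions and gradients on bounded sets, so $\E$, $\Gamma_0(H)$ and $\mathcal P$ are complete. A unit-step method for $f$ is the same thing as a first-order method for $h=e_1f$, which receives $Jh(x):=(\nabla h(x),h(x))$ at each query point.

\begin{fact}[{\cite[Section 4]{PW}}]\label{fact:pw}
The functions with a unique minimizer form a generic subset of $\Gamma_0(\R^n)$.
\end{fact}

\begin{fact}[{\cite[Theorems 7.17, 7.33, 7.37]{RW}, \cite[Theorems 10.8, 24.5, 25.7]{Roc}}]\label{fact:conv}
On $\Gamma_0(\R^n)$, convergence in $d$ is epi-convergence, and it implies pointwise convergence of each $P_\lambda f$. On $X$ it is equivalent to locally uniform convergence, and to pointwise convergence on a dense set. If $f_i\to f$ in $X$, then minimizers of the $f_i$ are bounded and cluster only in $\argmin f$. If moreover $y_i\to y$ and $u_i\in\partial f_i(y_i)$, then the $u_i$ are bounded and cluster only in $\partial f(y)$.
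\end{fact}

The set $X$ is open in the Polish space of finite convex functions. Hence it is Polish, and so it is a $G_\delta$ subset of $\Gamma_0(\R^n)$. It is dense, since $e_\lambda f+\lambda\|\cdot\|^2\to f$ as $\lambda\downarrow0$. Thus genericity in $\Gamma_0(\R^n)$ can be tested in $X$. By Fact \ref{fact:pw}, we may fix a dense $G_\delta$ set $X_1\subset X$ of functions with unique minimizers. The map $f\mapsto x_f$ is continuous on $X_1$.

\begin{fact}[{\cite[8.26, 8.38, 8.41, 18.6]{Kec}}]\label{fact:cat}
If $S$ is a nonmeagre Borel subset of a metric space, then $U\setminus S$ is meagre for some nonempty open set $U$. For Polish spaces $Z_1,Z_2$ the following hold.
\begin{itemize}
\item[a)] A Borel map $Z_1\to Z_2$ has a continuous restriction to some dense $G_\delta$ set.
\item[b)] (Kuratowski--Ulam) If $C\subset Z_1\times Z_2$ is generic, then its section over a generic point of $Z_1$ is generic in $Z_2$.
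\item[c)] A Borel subset of $Z_1\times Z_2$ whose nonempty sections over $Z_1$ are nonmeagre has a Borel selection.
\end{itemize}
\end{fact}

Let $w_k$ be the worst-case error in envelope values after $k$ queries:
$$w_k:=\inf\ \sup\{h(x_k(h))-\min h:\ h\in\E\text{ has a minimizer in }B_1(0)\},$$
where the infimum is over deterministic unit-step methods.

\begin{fact}[\cite{NY,Dro,Nes}]\label{fact:worst}
If $\dim H=\infty$, then $w_k\ge ck^{-2}$ for an absolute constant $c>0$. Nesterov's accelerated gradient method gives $h(x_k)-\min h=O(k^{-2})$ for every $h\in\E$ that has a minimizer.
\end{fact}

\begin{fact}[\cite{Gru,John}]\label{fact:geom}
Let $K\subset\R^n$ be a convex body of volume $V$. A half-space whose boundary contains the centroid of $K$ meets $K$ in volume at most $(1-1/\mathrm e)V$. Also, $K$ lies in a slab of width at most $c_nV^{1/n}$, where $c_n$ depends only on $n$.
\end{fact}

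\section{Answering Queries Inside a Generic Set}\label{sec:tools}

\subsection{Simulating a generic function}

The first construction lets us run a method on an arbitrary function as if that function were generic. It starts with a two-sided version of the approximation by contractions in \cite[Lemma 4.3]{PW}, which leaves room to adjust each answer.

\begin{prop}\label{prop:sim}
Fix a deterministic unit-step method, $k\ge1$ and $\eta>0$. There is a deterministic unit-step method, with the same first query, whose $k$th output $x_k'$ has the following property. For every $h\in\E$ and every generic $G\subset\E$, there are $g^\nu\in G$ with
$$d(g^\nu,h)<\eta\qquad\text{and}\qquad x_k(g^\nu)\to x_k'(h)\quad(\nu\to\infty).$$
\end{prop}

\noindent\textbf{Proof.}
Describe the given method by Borel maps $q_i:Y^{i-1}\to H$ and $\zeta:Y^k\to H$, which produce the query points and $x_k$ from the values of $Jh$. Here $Y^0$ is a single point. We may assume that the $k$ query points are always distinct. Indeed, instead of repeating a query, the method can reuse the stored answer and query the first unused point from a fixed list. Let $\tau_ih\in Y^i$ be the list of the first $i$ answers for $h$.

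\emph{Step 1: a set of continuity.} By Fact \ref{fact:cat}(a), choose a dense $G_\delta$ set $C_k\subset Y^k$ such that $\zeta|_{C_k}$ is continuous. For $i=k,\dots,1$, use (a) and (b) to choose a dense $G_\delta$ set $C_{i-1}\subset Y^{i-1}$ such that $q_i|_{C_{i-1}}$ is continuous and the section of $C_i$ over each point of $C_{i-1}$ is generic in $Y$. Put
$$D_0:=\E,\qquad D_i:=\{h\in D_{i-1}:\tau_ih\in C_i\}.$$
We have $\tau_ih=(\tau_{i-1}h,\,Jh(q_i(\tau_{i-1}h)))$, and $(h,x)\mapsto Jh(x)$ is continuous. By induction, $\tau_i|_{D_{i-1}}$ is continuous and $D_i$ is a $G_\delta$ set. It follows that $x_k|_{D_k}$ is continuous.

\emph{Step 2: reaching $D_k$ with $k$ queries.} Fix $\sigma\in(0,1/2)$ and let $h\in\E$. The first query reveals the tangent affine function $A$ of $h$ at $q_1$. Define
\begin{equation}\label{eq:slack}
g_0:=(1-2\sigma)h+2\sigma A+\frac\sigma2\|\cdot\|^2.
\end{equation}
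If $\phi$ has a $\sigma$-Lipschitz gradient, then $g_0+\phi$ is convex and its gradient is nonexpansive, so $g_0+\phi\in\E$.

Suppose that we have chosen $\phi_1,\dots,\phi_{i-1}$ so that $g_{i-1}:=g_0+\sum_{l<i}\phi_l\in D_{i-1}$, and that we know $y:=\tau_{i-1}g_{i-1}$. The $i$th query of the new method is $p_i:=q_i(y)$. The answer $Jh(p_i)$ determines $Jg_{i-1}(p_i)$. Let $r_i$ be the minimum of $1$ and the distances $\|p_i-p_l\|$, $l<i$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. For $(v,t)\in Y$, set
$$\phi_i(x):=(t+\langle v,x-p_i\rangle)\,\chi(\|x-p_i\|^2/r_i^2).$$
Then $J\phi_i(p_i)=(v,t)$ and $J\phi_i(p_l)=0$ for $l<i$. The function $\phi_i$ and its first two derivatives are bounded by $c_\chi r_i^{-2}(\|v\|+|t|)$, where $c_\chi$ depends only on $\chi$. Choose $(v,t)$ so that
$$c_\chi r_i^{-2}(\|v\|+|t|)<\sigma/k\qquad\text{and}\qquad\big(y,\,Jg_{i-1}(p_i)+(v,t)\big)\in C_i.$$
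Since $y\in C_{i-1}$, the admissible pairs form a nonmeagre set. By Fact \ref{fact:cat}(c), the choice can be made a Borel function of the answers received. The function $g_i:=g_{i-1}+\phi_i$ lies in $\E$ and gives the same first $i-1$ answers as $g_{i-1}$. Hence $g_i\in D_i$, and we know $\tau_ig_i$.

The new method outputs $x_k'(h):=\zeta(\tau_kg_k)=x_k(g_k)$.

\emph{Step 3: approximation.} We have
$$g_k-h=-2\sigma(h-A)+\frac\sigma2\|\cdot\|^2+\sum_{i\le k}\phi_i,$$
where $\|\nabla(h-A)(x)\|\le\|x-q_1\|$ and $|(h-A)(0)|\le\|q_1\|^2/2$. Thus we can choose $\sigma$, independently of $h$, so that $d(g_k,h)<\eta$. The set $D_k$ does not depend on $\eta$, so this also proves that $D_k$ is dense. By Baire's theorem, $G\cap D_k$ is dense. Take $g^\nu\in G\cap D_k$ with $g^\nu\to g_k$, and use the continuity of $x_k|_{D_k}$.\qed

\subsection{Changing a generic function below a level}

Randomized methods and arbitrary prox-parameters need a different argument. In this subsection $H=\R^n$. We show that a generic function can be altered repeatedly near its minimum without leaving a given generic set.

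\begin{lem}\label{lem:open}
Let $f,g\in X$ and $b<c$, with $f\vee b=g\vee b$. If $f_i\to f$ in $X$, then there are $g_i\to g$ in $X$ with $g_i\vee c=f_i\vee c$ for all large $i$.
\end{lem}

\noindent\textbf{Proof.}
If $\min f>b$, then $g=f$ and we take $g_i=f_i$. Otherwise fix $b'\in(b,c)$. The set $S:=\{b'\le f\le c\}$ is nonempty and compact, and $f=g$ near $S$. Let $m_i$ be the supremum of the affine functions that support $f_i$ at points of $S$. Then $m_i\le f_i$, with equality on $S$. Let $\epsilon_i$ be the maximum of $|f_i-f|$ on $\{f\le c\}$, and define
$$g_i:=\max\{m_i,\,g-\epsilon_i\}\ \text{ on }\{f<c\},\qquad g_i:=f_i\ \text{ on }\{f>b'\}.$$
On the intersection of these two open sets we have $g-\epsilon_i\le f_i=m_i$, so the definitions agree. Thus $g_i$ is locally convex, hence convex, and $g_i\in X$.

By Fact \ref{fact:conv}, any sequence of affine functions supporting $f_i$ at points of $S$ has a subsequence converging to an affine function that supports $f$ at a point of $S$. The limit also supports $g$ there. Hence $\limsup m_i\le g$ pointwise, and so $g_i\to g$. Finally, $g_i$ and $f_i$ differ only on the compact set $\{f\le b'\}=\{g\le b'\}$. On that set both are less than $c$ for large $i$.\qed

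\begin{lem}\label{lem:core}
Every generic set $G\subset X$ contains a generic set $G^*$ with the following property. Let $f\in G^*$, let $c\in\mathbb Q$, and let $K\subset\{f<c\}$ be nonempty, compact and convex. Then there is $g\in X$ such that
\begin{itemize}
\item[a)] $\argmin g=K$, $\min g<c$, and $\partial g(y)=\{0\}$ for all $y\in K$;
\item[b)] $g$ is a limit of functions $g^\nu\in G^*$ with $g^\nu\vee c=f\vee c$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
The first part adapts the usual proof of the Kuratowski--Ulam theorem. Write $f\sim_cg$ if $f\vee b=g\vee b$ for some $b<c$. This is an equivalence relation. Let $F_c(f)$ be the closure in $X$ of the class of $f$. Every $g\in F_c(f)$ satisfies $g\vee c=f\vee c$. For $V\subset X$, let $[V]$ be the union of the classes that meet $V$. Lemma \ref{lem:open}, applied with $(b+c)/2$ in place of $c$, shows that $[V]$ is open when $V$ is open.

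Let $O$ be open and dense, and let $V$ be open. If $W\subset[V]$ is nonempty and open, then $[W]\cap V$ is nonempty and open, so it meets $O$. Hence $W$ meets $[V\cap O]$. This shows that $[V]\setminus[V\cap O]$ is nowhere dense. If $f$ avoids these nowhere dense sets for all $V$ in a countable base, then $O\cap F_c(f)$ is dense in $F_c(f)$. Consequently, for every generic $G$, the set
$$G':=\{f\in G:\ G\cap F_c(f)\text{ is generic in }F_c(f)\text{ for all }c\in\mathbb Q\}$$
is generic. Iterate this operation and put $G^*:=G'\cap G''\cap\cdots$. For $f\in G^*$, each of $G',G'',\dots$ is generic in the Polish space $F_c(f)$. Thus $G^*\cap F_c(f)$ is dense in $F_c(f)$.

It remains to find $g\sim_cf$ satisfying (a). Choose $\max_Kf<b<b'<c$ and set
$$g:=\max\{f,\ b+\epsilon\psi\},\qquad\psi:=\sqrt{1+\dist(\cdot,K)^2}-1.$$
Since $f\in X$, we have $(f\vee b')-b\ge\alpha(1+\|\cdot\|)$ for some $\alpha>0$. The convex function $\psi$ grows at most linearly. So for small $\epsilon>0$ we have $b+\epsilon\psi\le f\vee b'$, which gives $g\vee b'=f\vee b'$. Moreover $g>b$ off $K$, and $g=b+\epsilon\psi$ near $K$. This proves (a).\qed

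\medskip
We can now run a resisting oracle inside $G^*$. For $\delta>0$ and $k\ge0$, put
$$Q_k(\delta):=[0,\delta]^{n-1}\times\{0\}\ \text{ if }n\ge2,\qquad Q_k(\delta):=[0,2^{-k}\delta]\ \text{ if }n=1.$$
For $n\ge2$ this set does not shrink as $k$ grows.

\begin{prop}\label{prop:resist}
Let $U\subset X$ be nonempty and open, and let $G\subset X_1$ be generic. There is $\delta>0$ with the following property. For every randomized method (deterministic if $n=1$), every $k\ge1$ and every $\eta>0$, there are a family $\mathcal G\subset U\cap G$, an event $E$ with $\Prob(E)>1-\eta$, and a translate $Q$ of $Q_k(\delta)$ such that
\begin{itemize}
\item[a)] for each seed in $E$, the first $k$ outputs are the same for all $g\in\mathcal G$;
\item[b)] $Q$ lies in the closure of $\{x_g:g\in\mathcal G\}$.
\end{itemize}
\end{prop}

\noindent\textbf{Proof.}
For a query $q=(x,\lambda)$, put $L(f,q):=f(P_\lambda f(x))$. This is continuous in $f\in X$. We note that
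\begin{equation}\label{eq:local}
f\vee c=g\vee c\ \text{ and }\ L(f,q)>c\ \Longrightarrow\ f\text{ and }g\text{ give the same answer to }q.
\end{equation}
Indeed, $f=g$ near $P_\lambda f(x)$, and a local minimizer of a convex function is global.

Take $f_0\in U\cap G^*$. There is a rational $c_0>\min f_0$ such that every $g\in X$ with $g\vee c_0=f_0\vee c_0$ lies in $U$. Otherwise, letting $c_0\downarrow\min f_0$, we would obtain functions outside $U$ that converge to $f_0$ at every point other than $x_{f_0}$, contrary to Fact \ref{fact:conv}. Choose $\delta$ so that the open set $\{f_0<c_0\}$ contains a translate $K_0$ of $Q_0(\delta)$.

Suppose that we have $f_{i-1}\in G^*$, a rational $c_{i-1}$, and a translate $K_{i-1}\subset\{f_{i-1}<c_{i-1}\}$ of $Q_{i-1}(\delta)$. Let $q_i=(\xi,\lambda)$ be the random $i$th query of the method when it is run on $f_{i-1}$. There is a translate $K_i\subset\{f_{i-1}<c_{i-1}\}$ of $Q_i(\delta)$ with $\Prob(\xi\in K_i)=0$. For $n\ge2$, this holds because the small translates of $K_{i-1}$ along the last coordinate axis form an uncountable disjoint family. For $n=1$, the point $\xi$ is constant, and removing it from the open interval $\{f_{i-1}<c_{i-1}\}$ leaves an interval longer than $2^{-i}\delta$.

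Let $g$ and $g^\nu$ be given by Lemma \ref{lem:core} for $f_{i-1}$, $c_{i-1}$ and $K_i$. If $y=P_\lambda g(\xi)$ lies in $K_i$, then $(\xi-y)/\lambda\in\partial g(y)=\{0\}$, so $\xi\in K_i$. Hence $L(g,q_i)>\min g$ almost surely. Choose a rational $c_i\in(\min g,c_{i-1})$ with $\Prob(L(g,q_i)>c_i)>1-\eta/k$. By locally uniform convergence and Fatou's lemma, for large $\nu$ the function $f_i:=g^\nu\in G^*$ satisfies
$$f_i\vee c_{i-1}=f_{i-1}\vee c_{i-1},\qquad K_i\subset\{f_i<c_i\},\qquad\Prob(L(f_i,q_i)>c_i)>1-\eta/k.$$

After $k$ steps, put $Q:=K_k$ and
$$E:=\bigcap_{i=1}^k\{L(f_i,q_i)>c_i\},\qquad\mathcal G:=\{g\in G^*:g\vee c_k=f_k\vee c_k\}.$$
The levels $c_i$ decrease, so every $g\in\mathcal G$ satisfies $g\vee c_0=f_0\vee c_0$ and lies in $U$. Lemma \ref{lem:core}, applied to $f_k$, $c_k$ and each singleton in $Q$, gives (b) by Fact \ref{fact:conv}.

For (a), fix a seed in $E$. We show by induction that any $g\in X$ with $g\vee c_i=f_i\vee c_i$ gives the same first $i$ answers as $f_i$. We have $g\vee c_{i-1}=f_i\vee c_{i-1}=f_{i-1}\vee c_{i-1}$. By the induction hypothesis, $g$ and $f_i$ give the same first $i-1$ answers as $f_{i-1}$. The $i$th query for both is therefore $q_i$, and \eqref{eq:local} completes the induction.\qed

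\section{Main Results}\label{sec:main}

Throughout this section, $(a_k)$ is a sequence of positive numbers. We begin with the rates that can be attained, using the classical bisection and centre of gravity methods.

\begin{prop}\label{prop:upper}
There is a deterministic unit-step method such that every $f\in\Gamma_0(\R^n)$ with a unique minimizer satisfies
$$|x_k-x_f|=O(2^{-k})\ \text{ if }n=1,\qquad\min_{i\le k}\|x_i-x_f\|=O(k^{-1/(n-1)})\ \text{ if }n\ge2.$$
\end{prop}

\noindent\textbf{Proof.}
Let $h=e_1f$. A query at $y$ either shows that $y=x_f$, or gives a half-space $\{x:\langle\nabla h(y),x-y\rangle\le0\}$ containing $x_f$. Query a fixed dense sequence until the intersection of these half-spaces is bounded. This takes finitely many steps. Otherwise compactness gives a unit vector $v$ with $\langle\nabla h,v\rangle\le0$ on a dense set, hence everywhere, and $x_f+v$ is a second minimizer. We thus find $R$ with $x_f\in B_R(0)$. If $n=1$, continue by bisection.

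If $n\ge2$, start from $B_R(0)$ and repeatedly cut the current body at its centroid. By Fact \ref{fact:geom}, after $2^t$ queries we know a hyperplane within $O((1-1/\mathrm e)^{2^t/n})$ of $x_f$. The projection of $x_f$ onto this hyperplane lies in a known $(n-1)$-dimensional ball of radius $R$. At the steps $2^t<k\le2^{t+1}$, output the points of an $O(2^{-t/(n-1)})$-net of that ball. The choices can be made from fixed countable dense families, so the method is Borel.\qed

\medskip
Our first main result says that these rates cannot be improved on any nonmeagre set, and that the last output has no rate at all when $n\ge2$.

\begin{thm}\label{thm:norate}
Let $n\ge2$, and fix a randomized method on $\R^n$, with arbitrary prox-parameters.
\begin{itemize}
\item[a)] If $\liminf a_k=0$, then for generic $f\in\Gamma_0(\R^n)$,
$$\limsup_{k\to\infty}\frac{\|x_k-x_f\|}{a_k}=\infty\quad\text{almost surely.}$$
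\item[b)] If $\liminf k^{1/(n-1)}a_k=0$, then for generic $f\in\Gamma_0(\R^n)$,
$$\limsup_{k\to\infty}\frac{\min_{i\le k}\|x_i-x_f\|}{a_k}=\infty\quad\text{almost surely.}$$
\end{itemize}
For $n=1$, the conclusion of {\rm(a)} holds for every deterministic method whenever $\liminf2^ka_k=0$.
\end{thm}

\noindent\textbf{Proof.}
Let $I_k:=\{k\}$ in case (a) and $I_k:=\{1,\dots,k\}$ in case (b). For $M\in\mathbb N$, define the Borel set
$$S_M:=\Big\{f\in X_1:\ \Prob\Big(\min_{i\in I_k}\|x_i(f)-x_f\|\le Ma_k\text{ for all }k\Big)\ge\frac1M\Big\}.$$
Every $f\in X_1$ for which the conclusion fails belongs to some $S_M$. Suppose that $S_M$ is not meagre. Then $U\setminus S_M$ is meagre for some nonempty open $U\subset X$. Apply Proposition \ref{prop:resist} to $U$ and $G:=S_M\cup(X_1\setminus U)$, with $\eta=1/(2M)$. We obtain $\delta>0$ and, for each $k$, a family $\mathcal G\subset S_M$, an event $E$ and a set $Q$. On $E$, write $x_1,\dots,x_k$ for the common outputs.

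For $z\in Q$, choose $g\in\mathcal G$ with $\|x_g-z\|\le a_k$. Since $g\in S_M$,
\begin{equation}\label{eq:cover}
\Prob\Big(E\cap\Big\{\min_{i\in I_k}\|x_i-z\|\le(M+1)a_k\Big\}\Big)\ge\frac1{2M}.
\end{equation}
If $n\ge2$, integrate over $z\in Q$ with respect to $(n-1)$-dimensional Lebesgue measure. Fubini's theorem gives
$$\frac{\delta^{n-1}}{2M}\le|I_k|\,\big(2(M+1)a_k\big)^{n-1}\quad\text{for all }k.$$
This contradicts the hypothesis in both cases. If $n=1$, then \eqref{eq:cover} says that all of $Q$ is within $(M+1)a_k$ of $x_k$. Hence $2^{-k}\delta\le2(M+1)a_k$ for all $k$, again a contradiction.\qed

\begin{rem}\rm
For a method that ignores envelope values, Theorem \ref{thm:norate} is a statement about the space $(\mathcal P,\rho)$ of \cite{PW}. The generic set must depend on the method, since each $x_f$ is found by a constant method.

Measurability cannot be dropped either. List the nonmeagre Borel subsets of $X_1$ as $(A_\alpha)_{\alpha<\mathfrak c}$. The map $f\mapsto e_1f(0)$ has nowhere dense fibres, so it sends each $A_\alpha$ onto an uncountable analytic set, which has cardinality $\mathfrak c$. Recursively choose $f_\alpha\in A_\alpha$ with distinct values $e_1f_\alpha(0)$. The set of all $f_\alpha$ is nonmeagre, and one query identifies each of its members.
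\end{rem}

In view of \cite{DM,BRT}, one might expect the exceptional set in Theorem \ref{thm:norate} to be $\sigma$-porous. This fails already for the proximal point algorithm, however fast $(a_k)$ decreases.

\begin{prop}\label{prop:porous}
Let $H=\R^n$. The set of $T\in\mathcal P$ that have a unique fixed point $x_T$ and satisfy $\|T^k0-x_T\|=O(a_k)$ is not $\sigma$-porous in $(\mathcal P,\rho)$.
\end{prop}

\noindent\textbf{Proof.}
Call $T$ \emph{$\gamma$-sharp at $z$} if $T=P_1(f+\gamma\|\cdot-z\|)$, where $z\in\argmin f$ and $0<\gamma\le1/2$. In that case $\|Tx-P_1f(x)\|\le\gamma$ for all $x$, and $T=z$ on $B_\gamma(z)$. Subgradients of $f+\gamma\|\cdot-z\|$ away from $z$ have norm at least $\gamma$. So, by firm nonexpansiveness, $\|Tx-z\|^2\le\|x-z\|^2-\gamma^2$ unless $Tx=z$. Hence
\begin{equation}\label{eq:finite}
T^kx=z\quad\text{whenever }k\ge\|x-z\|^2/\gamma^2.
\end{equation}

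Suppose that $T$ is $\gamma$-sharp at $z$, that $\|z\|<1/2$, and that $T^m0=z$. The orbit of $0$ under $T$ lies in $B_1(0)$. If $\rho(S,T)\le r<\gamma/4$, then $\|Sx-Tx\|\le4r$ on $B_1(0)$. Thus $\|S^m0-z\|\le4rm$, and $S$ maps $B_\gamma(z)$ into $B_{4r}(z)$. By Brouwer's theorem and the convexity of $\Fix S$, we get
\begin{equation}\label{eq:near}
\begin{gathered}
\emptyset\ne\Fix S\subset B_{4r}(z),\\
\|S^k0-w\|\le4r(m+1)\quad\text{for }k\ge m,\ w\in\Fix S.
\end{gathered}
\end{equation}

Let $E$ be porous with constant $\beta$, and put $m':=m+\lceil64(m+1)^2/\beta^2\rceil$. This number does not depend on $r$. Choose $r<\gamma/4$ small enough for the definition of porosity, and so that
$$\|z\|+4r<1/2,\qquad4r(m+1)\le\min_{k\le m'}a_k.$$
The open ball of radius $r$ about $T$ contains an open ball $V$ of radius $\beta r$ that misses $E$. Let $P_1f'$ be its centre, take $z'\in\argmin f'$, and put $T':=P_1(f'+\frac{\beta r}2\|\cdot-z'\|)$. Then $T'\in V$, the mapping $T'$ is $(\beta r/2)$-sharp at $z'$, and $\|z'\|<1/2$. By \eqref{eq:near} and \eqref{eq:finite}, $(T')^{m'}0=z'$. So the step can be repeated with $T',z',m'$.

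Given porous sets $E_1,E_2,\dots$, start with $T=P_1(\frac12\|\cdot\|)$, $z=0$, $m=1$, and treat the sets in turn. Let the radii tend to zero, and choose each closed ball inside the preceding $V$. The common point $S$ of these balls lies in no $E_i$. By \eqref{eq:near}, it has a unique fixed point, and $\|S^k0-x_S\|\le a_k$ on each of the successive ranges $m\le k\le m'$.\qed

\medskip
We now return to an arbitrary separable Hilbert space $H$.

\begin{thm}\label{thm:minimax}
Let $\ell:\Gamma_0(H)\times H\to[0,\infty)$ be uniformly continuous, and let $G\subset\Gamma_0(H)$ be generic. Then for every $k$,
$$\inf\ \sup_{f\in G}\ell(f,x_k(f))=\inf\ \sup_{f\in\Gamma_0(H)}\ell(f,x_k(f)),$$
where both infima are over deterministic unit-step methods.
\end{thm}

\noindent\textbf{Proof.}
The inequality $\le$ is clear. Given a method and $\epsilon>0$, apply Proposition \ref{prop:sim} with $\eta$ so small that $d(f,g)<\eta$ implies $|\ell(f,x)-\ell(g,x)|\le\epsilon$ for all $x$. Then every $f\in\Gamma_0(H)$ satisfies
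$$\ell(f,x_k'(f))=\lim_\nu\ell(f,x_k(g^\nu))\le\sup_{g\in G}\ell(g,x_k(g))+\epsilon.$$
This gives the reverse inequality.\qed

\medskip
Theorem \ref{thm:minimax} is false for randomized methods. Thus the randomized part of Theorem \ref{thm:norate} is not an instance of a general equality between the generic case and the worst case.

\begin{ex}\label{ex:random}
Let $H=\R$, $p(f):=P_1f(1)-P_1f(0)$ and $\ell(f,x):=\min\{1,(x-p(f))^2\}$. Every randomized unit-step method has $\sup_f\mathbb E\,\ell(f,x_1)\ge1/4$. However, one such method has $\mathbb E\,\ell(f,x_1)=1/16$ for generic $f$.
\end{ex}

\noindent\textbf{Proof.}
Let $\psi(0)=0$ and $\psi'(x)=\min\{1,\max\{0,x\}\}$. Consider the envelopes $h(x)=s\psi(x)+ux+v$, where $s\in\{0,1\}$ and $(u,v)$ is uniform on $[-R,R]^2$. For these functions $p=1-s$. A query at $x$ reveals just the tangent line at $x$, whose coefficients are
$$(u,v)+s\big(\psi'(x),\ \psi(x)-x\psi'(x)\big).$$
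Both coordinates of the shift are at most $1$ in absolute value. So the distributions of the answer for $s=0$ and $s=1$ are within $1/R$ in total variation. For any output, the losses for $p=0$ and $p=1$ have sum at least $1/2$. The worst-case expected loss is therefore at least $(1-1/R)/4$, and we let $R\to\infty$.

For the second claim, recall that $\mathcal P$ now consists of the nondecreasing nonexpansive functions. Take open sets $N_1\supset N_2\supset\cdots\supset\mathbb Q$ whose intersection $N$ has measure zero. By Fatou's lemma, the measure of
$$\{x\in[0,1]:Tx\in N_i\text{ or }x-Tx\in N_i\}$$
is lower semicontinuous in $T$. It equals $1$ on the dense set of piecewise affine $T$ with slopes in $\{0,1\}$ and rational vertices. Hence it equals $1$, for all $i$, on a dense $G_\delta$ set.

For $T$ in that set, almost every $x\in[0,1]$ satisfies $Tx\in N$ or $x-Tx\in N$. A Lipschitz function has derivative zero almost everywhere on the preimage of a null set. Applying this to $T$ and to $\Id-T$, we find that for almost every $x\in[0,1]$,
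$$T'(x)=0\ \text{ if }Tx\in N,\qquad T'(x)=1\ \text{ if }Tx\notin N.$$
Query a uniform point $x\in[0,1]$. The event $Tx\notin N$ has probability $\int_0^1T'=p$. Output $3/4$ on this event and $1/4$ otherwise. The expected loss is $p(3/4-p)^2+(1-p)(1/4-p)^2=1/16$.\qed

\medskip
Finally, we turn to envelope values. To obtain an asymptotic statement from Proposition \ref{prop:sim}, we place a scaled copy of the whole worst-case problem inside an arbitrary open set.

\begin{thm}\label{thm:values}
Suppose that $\sup_kw_k/a_k=\infty$, and fix a deterministic unit-step method on $H$. Then for generic $f\in\Gamma_0(H)$,
$$\limsup_{k\to\infty}\frac{e_1f(x_k)-\inf f}{a_k}=\infty.$$
Since $f\ge e_1f$, the same holds with $f(x_k)$ in place of $e_1f(x_k)$.
\end{thm}

\noindent\textbf{Proof.}
We work in $\E$. If the conclusion fails, then for some $M$ the Borel set
$$S:=\{h\in\E:h(x_k(h))-\inf h\le Ma_k\text{ for all }k\}$$
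is not meagre. So there is a nonempty open set $U$ such that $G:=S\cup(\E\setminus U)$ is generic.

By \eqref{eq:slack}, $U$ contains a strongly convex function $h_1$. Let $z$ be its minimizer, and put $h_0(x):=\min_{\|v\|\le\delta}h_1(x-v)$. This function is continuous and convex, and $\frac12\|\cdot\|^2-h_0$ is a supremum of convex functions. Hence $h_0\in\E$. Moreover $\nabla h_0(x)=\nabla h_1(x-v)$ for the minimizing $v$, so $h_0\to h_1$ as $\delta\downarrow0$. Fix $\delta,\gamma>0$ such that $U$ contains the ball of radius $2\gamma$ about $h_0$. Note that $h_0$ is minimal on $B_\delta(z)$, and that $h_0(x)\to\infty$ as $\|x\|\to\infty$.

Let $q_1$ be the first query point. For $h\in\E$ with a minimizer $\xi\in B_1(0)$, define
$$\hat h(x):=\delta^2h\Big(\frac{x-z}\delta\Big),\qquad\Phi h:=(1-\theta)h_0+\theta\big(\hat h-\hat h(q_1)\big)\in\E.$$
Since $\|\nabla\hat h(x)\|\le\|x-z\|+\delta$, we can fix $\theta\in(0,1)$ so that $d(\Phi h,h_0)<\gamma$ for all such $h$. The point $x^*:=z+\delta\xi$ minimizes both $h_0$ and $\hat h$, so
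\begin{equation}\label{eq:gap}
\Phi h(x)-\Phi h(x^*)=(1-\theta)\big(h_0(x)-\min h_0\big)+\theta\big(\hat h(x)-\min\hat h\big).
\end{equation}

Now fix $k$ and $\epsilon\in(0,1)$. Choose $R>\|z\|+\delta$ so that the first term on the right of \eqref{eq:gap} exceeds $Ma_k+2$ when $\|x\|=R$. Choose $\eta<\gamma$ so that members of $\E$ at distance less than $\eta$ differ by at most $\epsilon$ on $B_R(0)$. Neither choice depends on $h$. Let $x_k'$ be given by Proposition \ref{prop:sim}. Then $x':=x_k'(\Phi h)$ is a limit of points $x_k(g^\nu)$, where $d(g^\nu,\Phi h)<\eta$ and $g^\nu\in G\cap U\subset S$.

We have $g^\nu>g^\nu(x^*)+Ma_k$ on the sphere $\|x\|=R$, and by convexity also outside it. Hence $x_k(g^\nu)\in B_R(0)$. It follows that $\Phi h(x')-\Phi h(x^*)\le Ma_k+2\epsilon$, and \eqref{eq:gap} gives
$$\theta\delta^2\Big(h\Big(\frac{x'-z}\delta\Big)-\min h\Big)\le Ma_k+2\epsilon.$$
Each query to $\Phi h$ is answered by one query to $h$, and the first of these supplies $\hat h(q_1)$. Thus $(x'-z)/\delta$ is the $k$th output of a deterministic unit-step method applied to $h$. Letting $\epsilon\downarrow0$, we obtain $\theta\delta^2w_k\le Ma_k$. As $\theta$ and $\delta$ do not depend on $k$, this contradicts the hypothesis.\qed

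\begin{cor}\label{cor:hilbert}
If $H$ is infinite-dimensional, the following are equivalent.
\begin{itemize}
\item[i)] Some deterministic unit-step method has $e_1f(x_k)-\inf f=O(a_k)$ for all $f$ in a generic set.
\item[ii)] Some deterministic unit-step method has $e_1f(x_k)-\inf f=O(a_k)$ for all $f$ in a nonmeagre set.
\item[iii)] $\liminf k^2a_k>0$.
\end{itemize}
\end{cor}

\noindent\textbf{Proof.}
Baire's theorem gives (i)$\Rightarrow$(ii). Theorem \ref{thm:values} and Fact \ref{fact:worst} give (ii)$\Rightarrow$(iii). The functions $h\in\E$ with $\inf_{\|x\|=R}h(x)>h(0)$ for some $R>0$ have minimizers. They form an open set, which is dense by \eqref{eq:slack}. So Nesterov's method gives (iii)$\Rightarrow$(i).\qed

\section{Conclusion}\label{sec:conc}

For $n\ge2$, the generic convergence theorem of \cite{PW} admits no prescribed rate, for the proximal point algorithm or for any other method of Definition \ref{df:method}. For deterministic unit-step methods, removing a meagre set of functions does not lower the minimax value of any uniformly continuous error. Two questions remain open.
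\begin{itemize}
\item[1)] Do Theorem \ref{thm:values} and the one-dimensional part of Theorem \ref{thm:norate} hold for randomized methods? By Example \ref{ex:random}, a proof would have to use properties of these particular errors.
\item[2)] Does Theorem \ref{thm:minimax} hold for deterministic methods that choose their prox-parameters adaptively?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{BRT} C. Bargetz, S. Reich and D. Thimm. Generic properties of nonexpansive mappings on unbounded domains. arXiv:2204.10279.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{BL} G. Beer and R. Lucchetti. Convex optimization and the epi-distance topology. \emph{Trans. Amer. Math. Soc.} 327 (1991), 795--813.

\bibitem{DM} F. S. De Blasi and J. Myjak. Sur la porosit\'e de l'ensemble des contractions sans point fixe. \emph{C. R. Acad. Sci. Paris} 308 (1989), 51--54.

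\bibitem{Dro} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39 (2017), 1--16.

\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{HJ} O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204. Interscience, 1948.

\bibitem{Kac} B. Z. Kacewicz. Asymptotic error of algorithms for solving nonlinear problems. \emph{J. Complexity} 3 (1987), 41--56.

\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Mor} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

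\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27 (1983), 372--376.

\bibitem{Ox} J. C. Oxtoby. \emph{Measure and Category}, 2nd edition. Springer, 1980.

\bibitem{PW} C. Planiden and X. Wang. Most convex functions have unique minimizers. \emph{J. Convex Anal.} 23 (2016), 877--892. Numbering as in arXiv:1410.1078.

\bibitem{PW2} C. Planiden and X. Wang. Strongly convex functions, Moreau envelopes and the generic nature of convex functions with strong minimizers. \emph{SIAM J. Optim.} 26 (2016), 1341--1364.

\bibitem{RZ} S. Reich and A. J. Zaslavski. \emph{Genericity in Nonlinear Analysis}. Springer, 2014.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

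\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sik} K. Sikorski. \emph{Optimal Solution of Nonlinear Equations}. Oxford University Press, 2001.

\bibitem{ST} K. Sikorski and G. M. Trojan. Asymptotic near optimality of the bisection method. \emph{Numer. Math.} 57 (1990), 421--433.

\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}
\end{document}
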